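\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propn}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Rbb}{\mathbb R}
\newcommand{\Fbb}{\mathbb F}
\newcommand{\Rmn}{\Rbb^{m\times n}}
\newcommand{\xbar}{\overline{x}}
\newcommand{\pbar}{\overline{p}}
\newcommand{\qbar}{\overline{q}}
\newcommand{\Rbar}{\overline{R}}
\newcommand{\E}{\mathsf E}
\newcommand{\Iso}{\mathrm{Iso}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\IsoReg}{\mathrm{IsoReg}}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

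\title{A sharp spectral-norm radius for solving\\ rank constrained linear systems in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the complexity of finding a matrix of rank at most $s$ in an affine subspace, given a starting point within spectral distance $\rho\,\sigma_s(\xbar)$ of a solution $\xbar$ of rank $s$. The rank is part of the input. Suppose that every direction of the subspace makes an angle of at least $\theta$ with the tangent space of the rank constraint set at $\xbar$, with $\theta$ and $\rho$ fixed. For $\theta\le\pi/4$ the problem can be solved to any accuracy in polynomial time if $\rho<\sin\theta/\sqrt2$, and it is NP-hard if $\rho>\sin\theta/\sqrt2$. For $\theta>\pi/4$ it can be solved in polynomial time with no starting point at all. When $\sin\theta<2/3$ the threshold is the same for isolated solutions at which the intersection is strongly regular. Strong regularity without isolation leaves the problem NP-hard for every $\rho>0$ and every angle below $\pi/2$.
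\end{abstract}

\section{Introduction}
Finding a point in the intersection of an affine subspace $M$ with the set $S$ of matrices of rank at most $s$ is NP-hard \cite{Natarajan,RFP}. Near a solution the situation is better. Luke \cite[Theorem 4.2]{Luke} used the prox-regularity of $S$ to show that alternating projections converge linearly near any solution $\xbar$ of rank $s$ at which the intersection is strongly regular, at a rate governed by the angle $\theta$ of the intersection (see also \cite{LewisMalick}). He concluded that rank constrained problems have polynomial-time algorithms near regular solutions, and he left the size of the neighborhood open. He also expected that regularity at the solution alone, which he calls \emph{micro-regularity}, would not give estimates that reach very far. In this note we ask how large the neighborhood can be made if \emph{any} polynomial-time algorithm is allowed.

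Sufficient radii are known for particular methods. For sparse vectors they were found by Bauschke, Luke, Phan and Wang \cite{BLPW}. For matrix completion, Vu, Chunikhina and Raich \cite[Theorem 1]{VCR} prove that alternating projections converge from a Frobenius ball whose radius is a constant multiple of $\sigma_s(\xbar)\sin^2\theta$, where $\theta$ is the least angle between a direction of $M$ and the tangent space of $S$ at $\xbar$; see also \cite{VuRaich}. K\"ummerle and Mayrink Verdun \cite[Theorem 4.1]{KMV} obtain a ball in the spectral norm for randomly sampled entries, with a radius that shrinks with the dimension and the condition number of $\xbar$. Global guarantees such as \cite{BeckTeboulle,RFP} assume a restricted isometry property. On the negative side, hardness results such as \cite{Natarajan,GRT} involve neither a starting point nor an angle. We know of no earlier matching bounds.

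We measure the distance to $\xbar$ in the spectral norm and in units of $\sigma_s(\xbar)$, and we let the rank be part of the input. Suppose that every direction of $M$ makes an angle of at least $\theta$ with the tangent space at $\xbar$; we call such a solution \emph{$\theta$-isolated}. Our main result (Theorems \ref{t:easy} and \ref{t:hard}) is that the problem is solvable in polynomial time at every fixed radius below
\begin{equation}\label{e:threshold}
\rho_*(\theta):=\begin{cases}\sin\theta/\sqrt2&\text{ if }0<\theta\le\pi/4,\\ +\infty&\text{ if }\pi/4<\theta<\pi/2,\end{cases}
\end{equation}
and NP-hard at every fixed radius above it. In particular, an angle greater than $\pi/4$ at a single unknown solution makes the problem tractable globally, and an angle equal to $\pi/4$ does not, unless P${}={}$NP.

Under the hypothesis of strong regularity used in \cite{Luke}, the answer depends on whether the solution is isolated (Theorem \ref{t:hard regular}). If it is, our algorithm applies, and \eqref{e:threshold} is still the exact threshold for $\sin\theta<2/3$. If it need not be, the problem is NP-hard for every fixed positive radius and every fixed angle below $\pi/2$. This does not conflict with \cite{Luke}, where the neighborhood depends on the instance. Finally, for $\theta$-isolated solutions with $\theta<\pi/4$, passing to the Frobenius norm enlarges the threshold by a factor of at most $2\sqrt2$, assuming the exponential time hypothesis (Theorem \ref{t:hard frobenius}).

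The positive results rest on an identity relating the normal spaces at two points of $S$, established in Section \ref{s:geometry}. It gives a uniqueness proof of low degree, which we turn into a semidefinite program in Section \ref{s:algorithm}. That conversion is a standard use of moment relaxations \cite{Lasserre,BKS}. Relaxations with projection matrices as variables appear in \cite{CWP}, and local exactness of semidefinite relaxations is studied in \cite{CAPT}. The lower bounds are in Section \ref{s:lower}. We start by making the computational problem precise.

\section{Notation}\label{s:notation}
We equip $\Rmn$ with the inner product $\ip{x}{y}:=\Tr(x^Ty)$ and the Frobenius norm $\|\cdot\|$. The singular values of $x$ are $\sigma_1(x)\ge\sigma_2(x)\ge\cdots$, and $\|x\|_2:=\sigma_1(x)$ is the spectral norm. The projection onto a closed set $\Omega$ in the Frobenius norm is $P_\Omega$. Throughout,
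\[
S:=\{x\in\Rmn\mid\rank(x)\le s\},\qquad 1\le s<\min\{m,n\},
\]
$M\subset\Rmn$ is an affine subspace, and $L:=M-M$ is its space of directions.

We write $p_x\in\Rbb^{m\times m}$ and $q_x\in\Rbb^{n\times n}$ for the orthogonal projectors onto $\ker(x^T)$ and $\ker(x)$, so that $p_xx=0$ and $xq_x=0$. At a reference point $\xbar$ we abbreviate these to $\pbar$ and $\qbar$. If $\rank(\xbar)=s$, then near $\xbar$ the set $S$ is a smooth manifold whose normal space
\begin{equation}\label{e:normal}
N_S(\xbar)=\{\pbar v\qbar\mid v\in\Rmn\}
\end{equation}
has dimension $(m-s)(n-s)$, and the projection onto this space is $v\mapsto\pbar v\qbar$; see \cite{SU}. (Formula \eqref{e:normal} requires orthogonality of both the row and the column spaces. The condition printed in \cite[Proposition 3.6]{Luke} is weaker, and we do not use it.)

\begin{defn}[angle conditions]\label{d:angles}
Let $\theta\in(0,\pi/2)$. A point $\xbar\in M$ of rank $s$ is
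\begin{enumerate}[(i)]
\item \emph{$\theta$-isolated} if $\|\pbar e\qbar\|\ge\sin\theta\,\|e\|$ for all $e\in L$;
\item \emph{$\theta$-regular} if $\|P_Lv\|\ge\sin\theta\,\|v\|$ for all $v\in N_S(\xbar)$.
\end{enumerate}
\end{defn}
Condition (i) is the one used in \cite{VCR}. Since the normal space of $M$ is $L^\perp$, condition (ii) says that $M\cap S$ is strongly regular at $\xbar$ with angle at least $\theta$ in the sense of \cite{Luke}.

\begin{lemma}[comparison of the conditions]\label{t:square}
If $\dim L=(m-s)(n-s)$, then (i) and (ii) are equivalent. A $\theta$-regular point that is an isolated point of $M\cap S$ is $\theta$-isolated.
\end{lemma}
\begin{proof}
The projections $L\to N_S(\xbar)$ and $N_S(\xbar)\to L$ are adjoint to each other. When the dimensions agree they have the same least singular value. Near a $\theta$-regular point the intersection is transversal, so it is a manifold of dimension $\dim L-(m-s)(n-s)$. This number is zero if the point is isolated.
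\end{proof}

\begin{defn}[problem classes]\label{d:classes}
Fix $\theta\in(0,\pi/2)$ and $\rho>0$. An \emph{instance} is a triple $(M,s,x^0)$, where $M$ is given by rational linear equations and $x^0$ is a rational matrix. It belongs to $\Iso(\theta,\rho)$ if there is a $\theta$-isolated point $\xbar$ with
\begin{equation}\label{e:start}
\|x^0-\xbar\|_2\le\rho\,\sigma_s(\xbar).
\end{equation}
The class $\Reg(\theta,\rho)$ is defined in the same way with $\xbar$ required to be $\theta$-regular, and $\IsoReg(\theta,\rho)$ with $\xbar$ required to be both. An algorithm \emph{solves a class in polynomial time} if, given an instance in the class and a rational $\varepsilon\in(0,1)$, it returns a matrix within distance $\varepsilon$ of $M\cap S$ in time polynomial in the binary length of the instance and of $\varepsilon$. We call the class \emph{NP-hard} if the existence of such an algorithm implies P${}={}$NP.
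\end{defn}
The algorithm may approximate any point of $M\cap S$, however far from $x^0$. Thus the presence of several solutions does not in itself make a class hard.

\section{Properties of the normal spaces to rank constraint sets}\label{s:geometry}
Our starting point is the following identity.

\begin{lemma}[two-point identity]\label{t:identity}
For $x,y\in\Rmn$ and $e:=y-x$,
\[
\|p_xeq_x\|^2+\|p_yeq_y\|^2=\ip{e}{(p_y-p_x)\,e\,(q_y-q_x)}.
\]
\end{lemma}
\begin{proof}
Expand the right side. The mixed terms vanish, since $p_yeq_x=(p_yy)q_x-p_y(xq_x)=0$ and likewise $p_xeq_y=0$.
\end{proof}

We also need a standard perturbation bound. Orthogonal projectors $p,p'$ of equal rank satisfy $\|p-p'\|_2=\|p'(I-p)\|_2\le1$ \cite[Section I.5]{StewartSun}. With $x^+$ the pseudoinverse we have $p_y(I-p_x)=p_yxx^+=p_y(x-y)x^+$. Together with the transposed statement this gives, for $x$ and $y$ of rank $s$,
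\begin{equation}\label{e:wedin}
\max\{\|p_x-p_y\|_2,\ \|q_x-q_y\|_2\}\le\min\left\{1,\frac{\|x-y\|_2}{\sigma_s(x)}\right\}.
\end{equation}

\begin{propn}[separation of solutions]\label{t:separation}
If $x\ne y$ are both $\theta$-isolated, then $\theta\le\pi/4$ and $\|x-y\|_2\ge\sqrt2\,\sin\theta\,\max\{\sigma_s(x),\sigma_s(y)\}$.
\end{propn}
\begin{proof}
Since $y-x\in L$, Lemma \ref{t:identity} gives $2\sin^2\theta\le\|p_y-p_x\|_2\|q_y-q_x\|_2$. Now apply \eqref{e:wedin}, and then exchange $x$ and $y$.
\end{proof}
So for $\rho<\rho_*(\theta)$ at most one $\theta$-isolated point satisfies \eqref{e:start}. To compute that point we need to locate $\pbar$ and $\qbar$ from $x^0$ without losing a constant factor. The next proof uses the reflection argument behind the $\sin2\Theta$ theorem of Davis and Kahan \cite{DavisKahan}.

\begin{propn}[locating the normal space]\label{t:centers}
Let $\xbar$ have rank $s$ and let \eqref{e:start} hold with $0<\rho<1/2$. Then $P_S(x^0)$ is a single matrix $z$ of rank $s$. With $R:=2p_z-I$, $R':=2q_z-I$ and $\kappa:=\sqrt{1-4\rho^2}$,
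\begin{equation}\label{e:centers}
\left\|\pbar-\tfrac12(I+\kappa R)\right\|_2\le\rho\quad\text{ and }\quad\left\|\qbar-\tfrac12(I+\kappa R')\right\|_2\le\rho.
\end{equation}
For fixed $\rho$ and fixed $\beta>\rho$, one can compute from $s$ and a rational $x^0$, in polynomial time, rational symmetric matrices $p_0,q_0$ with
\begin{equation}\label{e:beta}
\|\pbar-p_0\|_2\le\beta\quad\text{ and }\quad\|\qbar-q_0\|_2\le\beta.
\end{equation}
\end{propn}
\begin{proof}
Write $\sigma:=\sigma_s(\xbar)$. By Weyl's inequality,
\begin{equation}\label{e:gap}
\sigma_s(x^0)\ge(1-\rho)\sigma>\rho\sigma\ge\sigma_{s+1}(x^0).
\end{equation}
Hence the truncated singular value decomposition $z$ is unique and has rank $s$, and $R$ depends continuously on $x^0$ in the ball \eqref{e:start}. By transposition it is enough to treat $\pbar$.

The singular value decomposition shows that $Rx^0R'=x^0$. The rank $s$ matrix $y:=R\xbar R'$ is therefore as close to $x^0$ as $\xbar$ is, and $\|y-\xbar\|_2\le2\rho\sigma$. Put $\Rbar:=2\pbar-I$. Since $p_y=R\pbar R$, \eqref{e:wedin} yields
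\[
\|R\Rbar-\Rbar R\|_2=\|R\Rbar R-\Rbar\|_2=2\|p_y-\pbar\|_2\le4\rho .
\]
Let $C$ and $D$ be the symmetric and skew-symmetric parts of the orthogonal matrix $R\Rbar$. Then $C^2+D^TD=I$ and $\|D\|_2\le2\rho$, so $C$ has no eigenvalue in $(-\kappa,\kappa)$. The same holds with $x^0$ replaced by any point of the segment from $\xbar$ to $x^0$, and at $\xbar$ we have $C=I$. By continuity $C\succeq\kappa I$. Consequently
\[
(\Rbar-\kappa R)^2=(1+\kappa^2)I-2\kappa C\preceq(1-\kappa^2)I=4\rho^2I,
\]
which is \eqref{e:centers}.

For the last claim it suffices to approximate $p_z$ and the constant $\kappa$ to a fixed accuracy. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $H:=x^0(x^0)^T$ and put $c:=\sqrt{\rho/(1-\rho)}<1$. By \eqref{e:gap}, $\mu_{s+1}\le c^4\mu_s$. The logarithm of the nonzero eigenvalue $\mu_s$ is polynomially bounded in absolute value, so bisection with exact eigenvalue counts finds a rational $t\in[c^3\mu_s,c\mu_s]$ in polynomial time. Then $\|(I+(H/t)^j)^{-1}-p_z\|_2\le c^j$, and a fixed $j$ is enough.
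\end{proof}

\section{An algorithm below the threshold}\label{s:algorithm}
Let $\xbar$ be $\theta$-isolated. Assume for now that we have rational numbers $a,\beta$ with
\begin{equation}\label{e:parameters}
0<\beta\le\tfrac12\quad\text{ and }\quad2\beta^2<a\le\sin^2\theta,
\end{equation}
and rational symmetric matrices $p_0,q_0$ satisfying \eqref{e:beta}. Parametrize $M$ as
\[
y=y(\xi):=y_0+\xi_1b_1+\dots+\xi_kb_k,
\]
where $y_0\in M$ is rational and $b_1,\dots,b_k$ is a rational orthogonal basis of $L$ with $1\le\|b_j\|\le2$. Multiplying $M$ by a power of two changes neither $L$ nor $\pbar,\qbar$, and it changes the number of digits required only by an amount polynomial in the input length. So we may assume $\|y_0\|\le a$. Then
\[
\sin\theta\,\|y_0-\xbar\|\le\|\pbar(y_0-\xbar)\qbar\|=\|\pbar y_0\qbar\|\le a,
\]
whence $\|y_0-\xbar\|\le1$, and $\xbar=y(\overline\xi)$ with $|\overline\xi_j|\le1$ for all $j$.

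We treat $\xi$ and the entries of two symmetric matrices $p$ and $q$, of orders $m$ and $n$, as indeterminates, and we set
\[
p^\pm:=\beta I\pm(p-p_0),\qquad q^\pm:=\beta I\pm(q-q_0).
\]
An \emph{affine matrix} is an expression $h=h_0+\xi_1h_1+\dots+\xi_kh_k$ with coefficients $h_j\in\Rmn$. Its size is $|h|:=(\sum_j\|h_j\|^2)^{1/2}$. The unknown in our algorithm is a linear functional $\E$ on the polynomials of degree at most four in $(\xi,p,q)$, normalized by $\E[1]=1$. We identify it with its values on the nonconstant monomials, of which there are polynomially many.

\begin{algorithm}[moment relaxation with an angle constraint]\label{alg:sdp}
Given a rational $\delta\in(0,1)$, find $\E$ such that $|\E[f]|\le2$ for every monomial $f$ and, for every affine matrix $h$,
\begin{subequations}\label{e:sdp}
\begin{align}
&|\E\ip{h}{py}|\le\delta|h|\quad\text{ and }\quad|\E\ip{h}{yq}|\le\delta|h|,\label{e:sdp a}\\
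&\E\ip{h}{phq-ah}\ge-\delta|h|^2\quad\text{ if all coefficients of $h$ lie in $L$},\label{e:sdp b}\\
&\E\ip{h}{AhB}\ge-\delta|h|^2\quad\text{ for }A\in\{p^+,p^-\},\ B\in\{q^+,q^-\}.\label{e:sdp c}
\end{align}
\end{subequations}
Return $\widehat x:=y_0+\sum_j\E[\xi_j]\,b_j$.
\end{algorithm}

\begin{propn}[accuracy of the relaxation]\label{t:sdp}
Algorithm \ref{alg:sdp} can be carried out in time polynomial in the binary length of its data, and every possible output satisfies
\[
\|\widehat x-\xbar\|^2\le\frac{9(4k+1)}{\beta^2(a-2\beta^2)}\,\delta .
\]
\end{propn}
\begin{proof}
Put $\pbar^\pm:=\beta I\pm(\pbar-p_0)$ and $\qbar^\pm:=\beta I\pm(\qbar-q_0)$. By \eqref{e:beta} these matrices are positive semidefinite, with spectral norm at most $2\beta\le1$.

We first bound the running time. Conditions \eqref{e:sdp} amount to two Euclidean norm constraints and five linear matrix inequalities, all of polynomial size with rational data. So the feasible set is a convex subset of a cube, and its separation problem can be solved in polynomial time. Evaluation at $(\overline\xi,\pbar,\qbar)$ is a functional that is bounded by one on monomials and satisfies \eqref{e:sdp} with $\delta=0$. The entries of $y_0,b_j,p_0,q_0$ are bounded by two, so the feasible set contains a ball about this functional of radius $\delta$ divided by a fixed polynomial in $mn$. Under these conditions the ellipsoid method finds a feasible point in polynomial time \cite[Theorem 3.2.1]{GLS}.

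Now let $\E$ be feasible. The affine matrix $e:=y-\xbar$ has coefficients in $L$, and $|e|^2\le4k+1$. Define
\[
G:=p-\pbar,\qquad H:=q-\qbar,\qquad\Delta:=(4k+1)\delta/\beta^2 .
\]
Since $p^++p^-=2\beta I$ and $q^++q^-=2\beta I$, adding instances of \eqref{e:sdp c} shows that, for every affine matrix $h$,
\begin{equation}\label{e:positivity}
\min\left\{\E\ip{h}{p^\pm h},\ \E\ip{h}{hq^\pm},\ \E\|h\|^2\right\}\ge-\delta|h|^2/\beta^2 .
\end{equation}
We estimate $\E\ip{e}{GeH}$ from both sides.

From $\pbar\,\xbar=0$ and $\xbar\,\qbar=0$ we obtain the polynomial form of Lemma \ref{t:identity}:
\[
\ip{e}{GeH}=\ip{e}{peq}+\ip{e}{\pbar e\qbar}-\ip{e\qbar}{py}-\ip{\pbar e}{yq}.
\]
By \eqref{e:sdp a}, the value of $\E$ on each of the last two inner products is at most $\Delta$ in absolute value. By \eqref{e:sdp b}, $\E\ip{e}{peq}\ge a\,\E\|e\|^2-\Delta$. Because $\xbar$ is $\theta$-isolated, there is a linear map $T:L\to L$ of norm at most one with $\ip{v}{\pbar v\qbar}-a\|v\|^2=\|Tv\|^2$ for $v\in L$. So \eqref{e:positivity} with $h=Te$ gives $\E\ip{e}{\pbar e\qbar}\ge a\,\E\|e\|^2-\Delta$. Altogether,
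\begin{equation}\label{e:below}
\E\ip{e}{GeH}\ge2a\,\E\|e\|^2-4\Delta .
\end{equation}

For the other side, note that $2\beta I\pm G=p^\pm+\pbar^\mp$ and $2\beta I\pm H=q^\pm+\qbar^\mp$. Hence
\[
8\beta^2\|e\|^2-2\ip{e}{GeH}=\ip{e}{(p^++\pbar^-)\,e\,(q^-+\qbar^+)}+\ip{e}{(p^-+\pbar^+)\,e\,(q^++\qbar^-)}.
\]
The right side expands into eight terms. In each of them we absorb the square roots of the constant factors into $e$. For example, $\ip{e}{p^+e\qbar^+}=\ip{h}{p^+h}$ with $h=e(\qbar^+)^{1/2}$. In every case $|h|\le|e|$, so by \eqref{e:sdp c} or \eqref{e:positivity} the value of $\E$ on the term is at least $-\Delta$. Thus
\begin{equation}\label{e:above}
\E\ip{e}{GeH}\le4\beta^2\,\E\|e\|^2+4\Delta .
\end{equation}

Inequalities \eqref{e:below} and \eqref{e:above} give $\E\|e\|^2\le4\Delta/(a-2\beta^2)$. Finally let $h:=y-\widehat x$. The functional $\E$ vanishes on every entry of $h$, so $\E\|e\|^2=\E\|h\|^2+\|\widehat x-\xbar\|^2$. Since $|\E[\xi_j]|\le2$ we have $|h|^2\le20k$, and \eqref{e:positivity} gives $\E\|h\|^2\ge-5\Delta$. Therefore
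\[
\|\widehat x-\xbar\|^2\le\frac{4\Delta}{a-2\beta^2}+5\Delta\le\frac{9\Delta}{a-2\beta^2}.\qedhere
\]
\end{proof}

\begin{thm}[polynomial time below the threshold]\label{t:easy}
Fix $\theta\in(0,\pi/2)$.
\begin{enumerate}[(i)]
\item If $\theta\le\pi/4$ and $0<\rho<\sin\theta/\sqrt2$, then $\Iso(\theta,\rho)$ is solvable in polynomial time.
\item If $\theta>\pi/4$ and $M$ contains a $\theta$-isolated point, then that point can be approximated to any accuracy in polynomial time from $M$ alone. In particular, $\Iso(\theta,\rho)$ is solvable in polynomial time for every $\rho$.
\end{enumerate}
\end{thm}
\begin{proof}
In case (i) fix a rational $\beta$ with $\rho<\beta<\sin\theta/\sqrt2\le1/2$ and obtain $p_0,q_0$ from Proposition \ref{t:centers}. In case (ii) take $\beta=1/2$, $p_0=I/2$ and $q_0=I/2$; then \eqref{e:beta} holds for all orthogonal projectors. In both cases $2\beta^2<\sin^2\theta$, so we can fix $a$ as in \eqref{e:parameters}. Apply Proposition \ref{t:sdp} with $\delta$ a small constant multiple of $\varepsilon^2/(4k+1)$.
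\end{proof}

\begin{remark}
Nuclear norm minimization has no guarantee like (ii) at any angle. Let $M$ be the line through $\xbar=\diag(1,2,\dots,s,0,0)$ with direction $e=\diag(-3/s,\dots,-3/s,1,1)$. Then $M\cap S=\{\xbar\}$, and $\xbar$ is $\theta$-isolated with $\sin^2\theta=2/(2+9/s)$, which tends to one as $s$ grows. Yet the nuclear norm of $\xbar+te$ is smaller than that of $\xbar$ for small $t>0$.
\end{remark}

\section{Lower bounds above the threshold}\label{s:lower}
All our reductions start from the following problem. Given a family $\mathcal Q$ of four-element subsets of $\{1,\dots,N\}$,
\begin{equation}\label{e:B}
\text{find }t\in\{-1,1\}^N\text{ with }\sum_{i\in Q}t_i=0\text{ for all }Q\in\mathcal Q.
\end{equation}
Deciding whether \eqref{e:B} is solvable is NP-complete. Indeed, one-in-three satisfiability without negations is NP-complete \cite{Schaefer}, \cite[Problem LO4]{GareyJohnson}. It asks for signs satisfying equations $t_i+t_j+t_l+1=0$, and the constant $1$ may be replaced by a new variable common to all equations.

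In each reduction we construct an instance $(M,s,x^0)$ with $m=n=2s$ and $x^0\in M$, and an accuracy $\varepsilon$, with two properties. First, if \eqref{e:B} is solvable, then the instance lies in the class under consideration. Second, a solution of \eqref{e:B} can be read off from any matrix within distance $\varepsilon$ of $M\cap S$. An algorithm for the class then decides \eqref{e:B}: run it up to its time bound and test the signs that result. The second property also shows that $M\cap S$ is empty when \eqref{e:B} is unsolvable.

\subsection{Isolated solutions}
For a rational $\tau\in(0,1]$ put
\begin{equation}\label{e:tau}
\lambda:=\frac1{1+\tau^2}\quad\text{ and }\quad r:=\frac{\tau}{1+\tau^2},\quad\text{ so that }r^2=\lambda(1-\lambda).
\end{equation}
The number $r$ increases with $\tau$. Its values are dense in $(0,1/2]$ and include $1/2$. For symmetric $Z\in\Rbb^{s\times s}$ define
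\[
X(Z):=\begin{pmatrix}\lambda I&rZ\\ rZ&(1-\lambda)I\end{pmatrix}.
\]

\begin{lemma}[switches]\label{t:switch}
We have $X(Z)\in S$ if and only if $Z^2=I$. In that case $\xbar:=X(Z)$ is an orthogonal projector of rank $s$, and for symmetric $Y\ne0$,
\begin{equation}\label{e:switch}
\frac{\|\pbar e\qbar\|}{\|e\|}=\sqrt2\,r\,\frac{\|ZY+YZ\|}{2\|Y\|}\qquad\text{ for }e=\begin{pmatrix}0&Y\\Y&0\end{pmatrix}.
\end{equation}
\end{lemma}
\begin{proof}
The Schur complement of $\lambda I$ in $X(Z)$ is $(1-\lambda)(I-Z^2)$. If $Z^2=I$, then $X(Z)^2=X(Z)$ by direct multiplication, and the columns of
\[
W:=\begin{pmatrix}-\sqrt{1-\lambda}\,Z\\ \sqrt\lambda\,I\end{pmatrix}
\]
form an orthonormal basis of the kernel. Now $W^TeW=-r(ZY+YZ)$ and $\|e\|=\sqrt2\|Y\|$.
\end{proof}

\begin{thm}[hardness above the threshold]\label{t:hard}
If $0<\theta\le\pi/4$ and $\rho>\sin\theta/\sqrt2$, then $\Iso(\theta,\rho)$ is NP-hard. So is $\Iso(\pi/4,1/2)$.
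\end{thm}
\begin{proof}
Choose $\tau$ with $\sin\theta/\sqrt2\le r\le\rho$; for $\theta=\pi/4$ this is $\tau=1$. Let $s:=N$, $x^0:=X(0)$ and
\[
M:=\Big\{X(\diag t)\ \Big|\ t\in\Rbb^N,\ \sum_{i\in Q}t_i=0\text{ for all }Q\in\mathcal Q\Big\}.
\]
By Lemma \ref{t:switch} the points of $M\cap S$ correspond to the solutions of \eqref{e:B}, and any matrix within distance $r/2$ of such a point reveals the signs. Each $\xbar\in M\cap S$ has $\sigma_s(\xbar)=1$ and $\|x^0-\xbar\|_2=r$. For diagonal $Y$ and $Z$ the ratio \eqref{e:switch} equals $\sqrt2\,r\ge\sin\theta$, so $\xbar$ is $\theta$-isolated.
\end{proof}

\subsection{Strongly regular intersections}
The instances just constructed are overdetermined, hence not strongly regular. A strongly regular solution survives every small translation of $M$, so we can no longer couple the switches by exact linear equations. Instead we couple them through inequalities on averages of many copies. Averaging makes the coupling weak in the Frobenius norm, in which angles are measured, and copying does not increase distances in the spectral norm.

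\begin{thm}[hardness under strong regularity]\label{t:hard regular}
Let $\theta\in(0,\pi/2)$.
\begin{enumerate}[(i)]
\item If $\sin\theta<2/3$ and $\rho>\sin\theta/\sqrt2$, then $\IsoReg(\theta,\rho)$ is NP-hard.
\item For every $\rho>0$ the class $\Reg(\theta,\rho)$ is NP-hard.
\end{enumerate}
\end{thm}
\begin{proof}
(i) At $\tau=1/\sqrt2$ the formulas \eqref{e:tau} give $\sqrt2\,r=\lambda=2/3$. We can therefore fix rational numbers $\tau<1/\sqrt2$ and $\eta,\zeta\in(0,1)$ such that
\begin{equation}\label{e:gamma}
\max\{r,\eta\}\le\rho\quad\text{ and }\quad\frac{\gamma-\zeta}{1+\zeta}\ge\sin\theta,\quad\text{ where }\gamma:=\min\left\{\sqrt2\,r,\ \lambda,\ \frac1{1+\eta^2}\right\}.
\end{equation}

\emph{Construction.} Let $g_1,\dots,g_J$ be the following affine functions of $(t,u)\in\Rbb^N\times\Rbb^N$:
\[
\pm(u_i-1)\quad(1\le i\le N),\qquad\pm\sum_{i\in Q}t_i\quad(Q\in\mathcal Q).
\]
Let $K$ be a positive integer, to be chosen below. The subspace $M$ consists of the matrices
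\[
x=\begin{pmatrix}\diag\alpha&\diag b\\ \diag b&D\end{pmatrix},\qquad\alpha,b\in\Rbb^s,\quad D\in\Rbb^{s\times s},\quad s:=NK^2+NK+J,
\]
in which the off-diagonal entries of $D$ are free variables and the remaining entries are as follows. Each index $\nu\in\{1,\dots,s\}$ has one of three types and carries one free variable of its own.
\[
\begin{array}{llcccc}
\text{type}&\text{index }\nu&\text{variable}&\alpha_\nu&b_\nu&D_{\nu\nu}\\ \hline
\text{switch}&(i,l),\ i\le N,\ l\le K^2&z_{il}&\lambda&rz_{il}&1-\lambda\\
\text{square}&(i,l),\ i\le N,\ l\le K&v_{il}&1&\eta t_i&v_{il}\\
\text{test}&j\le J&w_j&1&\eta w_j&w_j-\eta^{-2}g_j(t,u)
\end{array}
\]
Here $t$ and $u$ abbreviate the averages
\[
t_i:=\frac1{K^2}\sum_{l}z_{il},\qquad u_i:=\frac1{\eta^2K}\sum_lv_{il}.
\]
There are $s^2$ free variables in all. The vector $\alpha$ is constant and positive. By Schur complements, $x\in S$ if and only if $D$ is diagonal and $\alpha_\nu D_{\nu\nu}=b_\nu^2$ for all $\nu$.

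\emph{Reading off the signs.} Let $x\in M\cap S$. The squares give $v_{il}=\eta^2t_i^2$, hence $u_i=t_i^2$. Test $j$ gives $\eta^2w_j^2-w_j+\eta^{-2}g_j(t,u)=0$, and the discriminant shows that $g_j(t,u)\le1/4$. Thus $\big||t_i|-1\big|\le|t_i^2-1|\le1/4$ for all $i$, and $|\sum_{i\in Q}t_i|\le1/4$ for all $Q$. The even integer $\sum_{i\in Q}\operatorname{sign}(t_i)$ then has absolute value at most $5/4$, so it is zero. Hence $\operatorname{sign}(t)$ solves \eqref{e:B}. Since the numbers $\eta t_i$ are entries of $x$, these signs can be read from any matrix within distance $\eta/2$ of $x$.

\emph{The starting point.} Suppose that $\overline t$ solves \eqref{e:B}. Let $\xbar\in M$ be given by $z_{il}=\overline t_i$, $v_{il}=\eta^2$, $w_j=0$ and $D$ diagonal. All the $g_j$ vanish there, so $\xbar\in S$. Partition matrices into $2\times2$ blocks, with block $(\mu,\nu)$ occupying rows $\mu,s+\mu$ and columns $\nu,s+\nu$. Then $\xbar$ is block diagonal with blocks of rank one. Their nonzero singular values are $1$, $1+\eta^2$ and $1$ for the three types, so $\sigma_s(\xbar)=1$. Let $x^0\in M$ be defined in the same way with all $z_{il}=0$. It does not depend on $\overline t$, the $g_j$ vanish there as well, and $\|x^0-\xbar\|_2=\max\{r,\eta\}\le\rho$.

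\emph{The angle.} The kernel of the symmetric matrix $\xbar$ has an orthonormal basis $(\omega_\nu)$ with $\omega_\nu$ supported on the coordinates $\nu$ and $s+\nu$. Let $c_\nu>0$ be the second of these coordinates. For the three types, $c_\nu^2$ equals $\lambda$, $1/(1+\eta^2)$ and $1$. For any matrix $e$ we have $\|\pbar e\qbar\|^2=\sum_{\mu,\nu}(\omega_\mu^Te\,\omega_\nu)^2$, and the term $(\mu,\nu)$ involves only block $(\mu,\nu)$ of $e$.

Let $e\in L$ arise from increments of the free variables, which we mark with dots. Write $e=e_0+e_1$, where $e_1$ collects the entries $\eta\dot t_i$ of the squares and the terms $-\eta^{-2}\dot g_j$ of the tests. Each block of $e_0$ is a fixed nonzero matrix times the increment of the one variable belonging to that block. The ratio of $|\omega_\mu^Te_0\,\omega_\nu|$ to the norm of the block is $c_\mu c_\nu$ if $\mu\ne\nu$. For $\mu=\nu$ it is
\[
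\sqrt2\,r\ \text{ for a switch},\qquad\frac1{1+\eta^2}\ \text{ for a square},\qquad\frac1{\sqrt{1+2\eta^2}}\ \text{ for a test}.
\]
All these ratios are at least $\gamma$, so $\|\pbar e_0\qbar\|\ge\gamma\|e_0\|$.

Next, $\|\dot z\|\le\|e_0\|/r$ and $\|\dot v\|\le\|e_0\|$. By the Cauchy--Schwarz inequality, $\|\dot t\|\le\|\dot z\|/K$ and $\|\dot u\|\le\|\dot v\|/(\eta^2\sqrt K)$. Each $g_j$ has a gradient of norm at most two. Hence
\[
\|e_1\|^2\le2K\eta^2\|\dot t\|^2+4J\eta^{-4}\left(\|\dot t\|^2+\|\dot u\|^2\right)\le\frac{CJ}{K}\|e_0\|^2
\]
for an integer $C$ that depends only on $r$ and $\eta$. Take $K:=\lceil CJ/\zeta^2\rceil$. The instance then has polynomial size, and $\|e_1\|\le\zeta\|e_0\|$. By \eqref{e:gamma},
\[
\|\pbar e\qbar\|\ge(\gamma-\zeta)\|e_0\|\ge\frac{\gamma-\zeta}{1+\zeta}\|e\|\ge\sin\theta\,\|e\|,
\]
so $\xbar$ is $\theta$-isolated. Moreover $\|e\|\ge(1-\zeta)\|e_0\|$, so the parametrization of $M$ is injective and $\dim L=s^2=(m-s)(n-s)$. By Lemma \ref{t:square}, $\xbar$ is also $\theta$-regular.

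(ii) Omit the switches, so that $s=NK+J$, and let $t_1,\dots,t_N$ be additional free variables. Choose rational $\eta,\zeta\in(0,1)$ so small that $\eta\le\rho$ and $(\gamma-\zeta)/(1+\zeta)\ge\sin\theta$, now with $\gamma:=1/(1+\eta^2)$. The signs are read off as before, since that step did not use the switches. Define $\xbar$ and $x^0$ as before, with $t=\overline t$ and $t=0$ respectively. Then $\sigma_s(\xbar)=1$ and $\|x^0-\xbar\|_2=\eta$.

Let $L'\subset L$ be the subspace on which $\dot t=0$. The estimate of the angle applies to $L'$, with $C$ depending only on $\eta$. It shows that $\dim L'=s^2$ and that $\xbar$ is $\theta$-isolated for the affine subspace $\xbar+L'$. By Lemma \ref{t:square}, every $v\in N_S(\xbar)$ satisfies $\|P_Lv\|\ge\|P_{L'}v\|\ge\sin\theta\,\|v\|$. So $\xbar$ is $\theta$-regular for $M$.
\end{proof}

\subsection{Starting points close in the Frobenius norm}
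Let $\Iso_F(\theta,\rho)$ be defined like $\Iso(\theta,\rho)$, with the Frobenius norm in \eqref{e:start}. This is a smaller class, so Theorem \ref{t:easy} applies to it. The reductions above do not, because their starting points differ from the solutions by matrices of large rank. We now encode all the signs in a perturbation of rank two. The price is a matrix of order $2^{O(\sqrt N)}$, a trade-off familiar from lower bounds for optimization over product states \cite{HarrowMontanaro}. Linearizing Boolean constraints in a moment matrix is also standard; see \cite{GRT}. The point here is to control the angle.

The exponential time hypothesis states that, for some $c>0$, satisfiability of $3$-CNF formulas in $N$ variables cannot be decided in time $O(2^{cN})$. By the sparsification lemma \cite{IPZ}, and because the reduction to \eqref{e:B} has linear size, it implies that \eqref{e:B} cannot be decided in time $2^{o(N)}$.

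\begin{thm}[hardness in the Frobenius norm]\label{t:hard frobenius}
Let $0<\theta<\pi/4$ and $\rho>2\sin\theta$. If the exponential time hypothesis holds, then $\Iso_F(\theta,\rho)$ is not solvable in polynomial time.
\end{thm}
\begin{proof}
Fix $\tau$ and an integer $\ell\ge2$ with $2\sqrt2\,r\le\rho$ and $\sqrt2\,r\sqrt{1-2^{1-\ell}}\ge\sin\theta$. After adding unused variables we may assume that $N=k^2$, and we index the variables by pairs $(i,j)$ with $i,j\le k$. Let
\[
\Omega:=\Fbb_2^{k\times\ell}\times\Fbb_2^{k\times\ell},\qquad s:=|\Omega|=4^{k\ell},\qquad\phi(A,B):=AB^T\in\Fbb_2^{k\times k}.
\]
For a real function $f$ on the set $\phi(\Omega)+\phi(\Omega)$, let $Y_f$ be the symmetric $s\times s$ matrix with entries $f(\phi(\omega)+\phi(\omega'))/s$ for $\omega,\omega'\in\Omega$. These matrices form a linear space $\mathcal Y$. With $U_{ij}\in\Fbb_2^{k\times k}$ the matrix units, put
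\[
M:=\Big\{X(2Y_f-I)\ \Big|\ f(0)=1,\ \sum_{(i,j)\in Q}f(U_{ij})=0\text{ for all }Q\in\mathcal Q\Big\},\qquad x^0:=P_M(X(-I)).
\]
This instance can be written down in time $2^{O(\sqrt N)}$.

Suppose that $X(2Y_f-I)\in M\cap S$. By Lemma \ref{t:switch}, $Y_f$ is an orthogonal projector. Its diagonal entries are $1/s$, so its trace is one and $Y_f=uu^T$ with $u_\omega=\pm1/\sqrt s$. Hence $f$ takes the values $\pm1$, and $t_{ij}:=f(U_{ij})$ solves \eqref{e:B}. These signs can be read off at accuracy $r/s$.

Conversely, let $t$ solve \eqref{e:B}, and let $\chi$ be the character of the additive group $\Fbb_2^{k\times k}$ with $\chi(U_{ij})=t_{ij}$. Then $Y_\chi=uu^T$ for the unit vector $u$ with entries $\chi(\phi(\omega))/\sqrt s$. With $Z:=2uu^T-I$, the point $\xbar:=X(Z)$ lies in $M\cap S$. It satisfies $\sigma_s(\xbar)=1$ and
\[
\|x^0-\xbar\|\le\|X(-I)-\xbar\|=2\sqrt2\,r\le\rho .
\]
For symmetric $Y$ we have $\frac14\|ZY+YZ\|^2=\|Y\|^2-2\|(I-uu^T)Yu\|^2$. By \eqref{e:switch} and the choice of $\ell$, the point $\xbar$ is therefore $\theta$-isolated provided that
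\begin{equation}\label{e:fourier}
\|(I-uu^T)Yu\|^2\le2^{-\ell}\|Y\|^2\qquad\text{ for all }Y\in\mathcal Y.
\end{equation}

Conjugation by the diagonal sign matrix $\diag(\sqrt s\,u)$ sends $Y_f$ to $Y_{\chi f}$ and so preserves $\mathcal Y$. In proving \eqref{e:fourier} we may thus assume that $u$ is constant. By concatenating columns, regard $Y$ as a function on $\Omega\times\Omega=\Fbb_2^{k\times2\ell}\times\Fbb_2^{k\times2\ell}$. Its value at $(A,B)$ depends only on $AB^T$, so it is invariant under the maps
\[
(A,B)\mapsto(AG,BG^{-T}),\qquad G\in GL_{2\ell}(\Fbb_2).
\]
Expand $Y$ in the orthonormal basis of characters of $\Omega\times\Omega$, indexed by pairs of $k\times2\ell$ matrices through the trace pairing. The coefficients are then constant on the orbits of the same maps. The sum of all squared coefficients is $\|Y\|^2$. The left side of \eqref{e:fourier} is the part of this sum over the nonzero pairs in which the last $\ell$ columns of both matrices vanish.

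A nonzero pair has a nonzero row, and a uniformly random $G$ moves that row to a uniformly random nonzero vector of $\Fbb_2^{2\ell}$. So in every nonzero orbit the fraction of pairs whose last $\ell$ columns vanish is at most $(2^\ell-1)/(4^\ell-1)<2^{-\ell}$. Summing over the orbits proves \eqref{e:fourier}.

A polynomial-time algorithm for $\Iso_F(\theta,\rho)$ would therefore decide \eqref{e:B} in time $2^{O(\sqrt N)}$.
\end{proof}

\section{Conclusion}
Assuming P${}\ne{}$NP, we have determined the spectral-norm radius about a $\theta$-isolated solution within which rank constrained linear systems can be solved in polynomial time. It is $\sigma_s(\xbar)\sin\theta/\sqrt2$ up to the angle $\pi/4$ and infinite beyond it. The finite value is half the separation in Proposition \ref{t:separation}. Thus the problem becomes hard as soon as the ball is large enough for two such solutions to share a starting point. Strong regularity alone, although it gives local linear convergence, supports no spectral-norm radius that depends only on the angle and on $\sigma_s(\xbar)$.

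Some questions remain. For isolated strongly regular solutions we have no matching lower bound when $2/3\le\sin\theta\le1/\sqrt2$, that is, between about $41.8^\circ$ and $45^\circ$. The obstacle in our construction is the term $\lambda$ in \eqref{e:gamma}, which comes from the blocks joining two switches. In the Frobenius norm, for $\theta<\pi/4$, our bounds leave a gap between $\sin\theta/\sqrt2$ and $2\sin\theta$. All our lower bounds use matrices of growing rank and say nothing about fixed $s$. Finally, Algorithm \ref{alg:sdp} is polynomial but far from practical, and we do not know whether a method with the cost per step of alternating projections can reach the same radius.

\end{document}
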